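\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[An elementary proof for a linear model of the MacKay effect]
{An elementary proof of oscillation in a linear model of the visual MacKay effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the theorem by which Tamekue, Prandi and Chitour account for the visual MacKay effect. For a linear Amari-type neural field with a specific balanced difference-of-Gaussians kernel, whose variances are in ratio two, it says that the stationary response to a step has a discrete and infinite set of zeroes outside the stimulated region. The original proof is written for the connectivity parameter $\mu=1$ and inverts a Fourier transform by summing infinitely many residues. We give a proof of about half a page, valid in the whole contraction range $0<\mu<2$, which does not compute the response. It rests on one polynomial identity and a comparison of Gaussian tails. For $\mu=1$, we also recover the asymptotics of the response and the location of all its positive zeroes, with exponentially small errors, from the Fourier series of a step function and a classical Laplace transform.

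\smallskip
\noindent\textbf{MSC codes.} 92C20, 45A05, 45M05, 35K05.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Some images make us see contours that they do not contain. Since these contours are much the same for most observers, they offer a test for mathematical models of the primary visual cortex (V1). Neural field equations, such as that of Amari \cite{amari}, are among the simplest of these models. Ermentrout and Cowan \cite{EC} used bifurcation theory to obtain from neural fields the shapes of spontaneous hallucinations, and Nicks \textit{et al.} \cite{nicks} studied the response to spatially periodic forcing near the bifurcation point. For localized stimuli, Tamekue, Prandi and Chitour \cite{TPC0,TPC1,TPC} proposed to work below that point, where each input produces a single stationary output. The purpose of this paper is to give a simpler proof of the main theorem of \cite{TPC}.

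\subsection{The visual MacKay effect}

An observer who looks at a fan of black and white rays perceives concentric rings \cite{mackay}. The retino-cortical map $re^{i\theta}\mapsto(x_1,x_2)=(\log r,\theta)$ turns rays into horizontal stripes and rings into vertical ones. In \cite{TPC}, the stimulus is represented by
\begin{equation}\label{eq:input}
I(x)=\cos(2\pi\lambda x_2)+\varepsilon H(-x_1),\qquad \lambda,\varepsilon>0,
\end{equation}
where the Heaviside function $H$ accounts for the centre of the fan. With a linear response function, the cortical activity obeys
\begin{equation}\label{eq:NF}\tag{NF}
\partial_t a=-a+\mu\,\omega\ast a+I,
\end{equation}
where $\omega$ is a difference of Gaussians and $\mu>0$. The stationary state is the sum of a multiple of $\cos(2\pi\lambda x_2)$ and a term $\varepsilon g(x_1)$. The rings are attributed to the oscillation of $g$ on $(0,+\infty)$, where the step itself vanishes.

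\subsection{Strategy of study and presentation of the results}

The main theorem of \cite{TPC} is Theorem~5.11 there. For the kernel \eqref{eq:kernel} below and $\mu=1$, it asserts that the zeroes of $g$ in $(0,+\infty)$ form a discrete and countably infinite set. It is deduced from \cite[Proposition~5.12]{TPC}, which gives the asymptotics of $g$ and locates these zeroes.

That proof was sketched in \cite{TPC1} and completed in \cite[Section~5.2 and Appendix~B.1]{TPC}. One solves the equation in tempered distributions, finds all the complex poles of the symbol of the resolvent kernel and their residues, and controls the symbol on semicircles passing between the poles. The resulting series is then integrated and estimated. Bolelli and Prandi \cite{BP} extended the residue computation to time-periodic inputs and to other differences of Gaussians. We know of no earlier proof by another route.

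\subsubsection{Strategy of study}

If $q$ denotes convolution with the narrower Gaussian, the equation for $g$ reads $(1-\mu q+\mu q^2)g=H(-\,\cdot)$. We multiply it by $1+\mu q+\mu q^2$. The left-hand side becomes a positive combination of $g$ and Gaussian averages of $g$, and it involves a wider Gaussian than the right-hand side does. If $g$ eventually kept one sign, nothing could cancel the tail of this widest Gaussian. This contradiction proves the theorem.

To locate the zeroes when $\mu=1$, we use the fact that the recurrence associated with $1-q+q^2$ has period six. This allows us to write down $g$, and to verify it, as an integral against a periodic step function.

Several ingredients are borrowed. Multiplying a polynomial so as to make its coefficients non-negative goes back to Poincar\'e \cite{poincare}, see also \cite{MS}, and our multiplier is the one of Graeffe's root-squaring method. The principle that solutions oscillate when the characteristic equation has no real root is classical for delay equations \cite{GL}. The semigroup property of Gaussians was used to expand the Neumann series of \eqref{eq:NF} in \cite[Lemma~4]{TPC1}. Lemma~\ref{lem:series} is the computation of temperature waves under a periodically heated surface, which dates from Fourier, see \cite[Chapter~II]{CJ}. Finally, once the series is known, we bound its tail and count the zeroes between extrema in the manner of \cite[Lemma~B.3 and Proposition~B.4]{TPC}.

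\subsubsection{Presentation of results}

All our results concern the linear equation \eqref{eq:NF} with the kernel \eqref{eq:kernel}. Theorem~\ref{thm:main} is \cite[Theorem~5.11]{TPC}, proved for every $0<\mu<2$. Its proof needs only the reduction to one dimension in Section~\ref{s:stationary}.

For $\mu=1$, Proposition~\ref{pro:zeroes} contains \cite[Proposition~5.12]{TPC}. The errors of order $1/x$ for the profile and $1/k$ for the $k$-th zero are replaced by exponentially small ones. We also prove that $g$ has no positive zero before the first extremum of the leading cosine, an interval that the argument of \cite{TPC} does not examine. No result of \cite{TPC0,TPC1,TPC} is used.

\subsection{Structure of the paper}

Section~\ref{s:stationary} fixes the kernel and constructs the stationary state. The main theorem is proved in Section~\ref{ss:oscillation}, and the zeroes are located in Section~\ref{ss:location}. Section~\ref{s:discussion} comments on the scope of the arguments. The Appendix compares our formulas with those of \cite{TPC}.

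\subsection{General notations}

We write $\widehat u(\xi)=\int u(x)e^{-2\pi i\langle x,\xi\rangle}dx$, and $\|\cdot\|_p$ for the norm of $L^p$. For $x\in\R$ and $t>0$, we set
\[
v(x):=H(-x),\qquad G_t(x):=\sqrt{\pi/t}\;e^{-\pi^2x^2/t}.
\]
The Gaussian $G_t$ has integral one, and $G_s\ast G_t=G_{s+t}$. From now on, $t$ refers to this parameter rather than to the time in \eqref{eq:NF}.

\section{Assumptions on parameters and stationary state}\label{s:stationary}

We take the kernel of \cite[Remark~5.10]{TPC}, namely
\begin{equation}\label{eq:kernel}
\omega(x)=\pi e^{-\pi^2|x|^2}-\frac\pi2e^{-\pi^2|x|^2/2}
=G_1(x_1)G_1(x_2)-G_2(x_1)G_2(x_2).
\end{equation}
In the notation of that paper, $\kappa=1$, $2\pi^2\sigma_1^2=1$ and $2\pi^2\sigma_2^2=2$. Integrating $\omega$ in $x_2$ gives the one-dimensional kernel $\omega_1:=G_1-G_2$. A \emph{stationary state} is a solution $a_I\in L^\infty(\R^2)$ of $a_I=I+\mu\,\omega\ast a_I$.

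\begin{lemma}\label{lem:reduction}
Let $0<\mu<2$. There is a unique $g\in L^\infty(\R)$ such that
\begin{equation}\label{eq:g}
g=v+\mu\,\omega_1\ast g,
\end{equation}
and Equation~\eqref{eq:NF} with the input \eqref{eq:input} has the unique stationary state
\begin{equation}\label{eq:aI}
a_I(x_1,x_2)=\frac{\cos(2\pi\lambda x_2)}{1-\mu\widehat\omega(\xi_0)}+\varepsilon g(x_1),
\qquad \xi_0:=(0,\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Polar coordinates and the substitution $u=e^{-\pi^2|x|^2/2}$ give
\[
\|\omega_1\|_1\le\|\omega\|_1=\int_0^1|2u-1|\,du=\frac12 .
\]
By the contraction principle, each of the two equations has exactly one bounded solution. Convolution with $\omega$ multiplies $\cos(2\pi\lambda x_2)$ by $\widehat\omega(\xi_0)$, where $|\mu\widehat\omega(\xi_0)|<1$, and it acts on functions of $x_1$ as convolution with $\omega_1$. Hence \eqref{eq:aI} is a stationary state.
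\end{proof}

We always use the representative of $g$ for which \eqref{eq:g} holds at every point.

\section{On the visual MacKay effect with a linear response function}

\subsection{Oscillation of the stationary state}\label{ss:oscillation}

We can now state and prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\omega$ be given by \eqref{eq:kernel}, let $I$ be given by \eqref{eq:input}, and let $0<\mu<2$. The unique stationary state of \eqref{eq:NF} is \eqref{eq:aI}, where $g$ is continuous on $(0,+\infty)$. For every $R>0$, the function $g$ has finitely many zeroes in $(0,R]$ and takes both signs on $(R,+\infty)$. In particular, its zeroes in $(0,+\infty)$ form a discrete and countably infinite set.
\end{theorem}

\begin{proof}
Formula \eqref{eq:aI} is Lemma~\ref{lem:reduction}. The convolution of a Gaussian with a bounded function extends to an entire function, so $h:=\omega_1\ast g$ is analytic on $\R$. It is not identically zero, for otherwise $g=v$ and then $h'=-\omega_1\not\equiv0$. Since $g=\mu h$ on $(0,+\infty)$, the function $g$ is continuous there and has finitely many zeroes in each $(0,R]$.

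Let $q$ be the operator $u\mapsto G_1\ast u$, so that \eqref{eq:g} reads $(1-\mu q+\mu q^2)g=v$. The identity
\[
(1+\mu q+\mu q^2)(1-\mu q+\mu q^2)=1+\mu(2-\mu)q^2+\mu^2q^4
\]
gives
\begin{equation}\label{eq:positive}
g+\mu(2-\mu)\,G_2\ast g+\mu^2\,G_4\ast g=v+\mu\,G_1\ast v+\mu\,G_2\ast v,
\end{equation}
in which all coefficients are positive.

Suppose that $\eta g\ge0$ on $(R,+\infty)$ for some $R>0$ and $\eta\in\{-1,1\}$. By the first paragraph, $\eta g>0$ almost everywhere on this half-line. For $u\in L^\infty(\R)$ and $t>0$, one has
\[
\frac{(G_t\ast u)(R+x)}{G_t(x)}=\int_\R e^{2\pi^2xy/t}\,e^{-\pi^2y^2/t}\,u(R+y)\,dy .
\]
Let $x\to+\infty$. The integral over $y<0$ stays bounded. The integral over $y>0$ is zero if $u=v$, and it tends to $+\infty$ if $u=\eta g$, by monotone convergence.

Now evaluate \eqref{eq:positive} at $R+x$ and multiply by $\eta/G_4(x)$. On the left, the first two terms are eventually non-negative and the third tends to $+\infty$. The right-hand side stays bounded, because $v(R+x)=0$ and $G_1,G_2\le2G_4$. This is a contradiction.
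\end{proof}

\subsection{Location of the zeroes}\label{ss:location}

In this section $\mu=1$. For integers $k\ge1$, we set
\[
\alpha:=\pi\sqrt{\frac{2\pi}3},\qquad
\theta_k:=\frac1\alpha\Big(k\pi-\frac{5\pi}6\Big),\qquad
\tau_k:=\frac1\alpha\Big(k\pi-\frac\pi3\Big).
\]
Thus $\theta_k$ and $\tau_k$ are the $k$-th positive zero and the $k$-th positive extremum point of $\cos(\alpha x+\pi/3)$.

\begin{proposition}\label{pro:zeroes}
Let $g$ be the solution of \eqref{eq:g} with $\mu=1$. Then
\begin{equation}\label{eq:asymptotics}
\Big|e^{\alpha x}g(x)-\frac{\sqrt3}\pi\cos\Big(\alpha x+\frac\pi3\Big)\Big|
\le\frac{\sqrt3}\pi\,\frac{e^{-\alpha x}}{\alpha x},\qquad x>0.
\end{equation}
Moreover, $g$ has exactly one zero $\rho_k$ in each interval $(\tau_k,\tau_{k+1})$, $k\ge1$, and no other zero in $(0,+\infty)$. These zeroes are simple and satisfy
\begin{equation}\label{eq:location}
|\rho_k-\theta_{k+1}|\le\frac{e^{-k\pi}}{2\alpha k}.
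\end{equation}
\end{proposition}

We prepare the proof with two lemmas. Let $\varphi$ be the $6$-periodic function whose values on $[0,1),[1,2),\dots,[5,6)$ are
\[
0,\quad 1,\quad 1,\quad 0,\quad -1,\quad -1.
\]
Since $(G_t\ast v)(x)=\int_{x/\sqrt t}^\infty G_1(y)\,dy$, we have
\begin{equation}\label{eq:p}
p_t(x):=\partial_t(G_t\ast v)(x)=\frac{\sqrt\pi\,x}{2t^{3/2}}e^{-\pi^2x^2/t}=-\frac{G_t'(x)}{4\pi^2}.
\end{equation}
The last expression shows that $G_s\ast p_t=p_{s+t}$. For $x\ne0$, the quantity $(G_t\ast v)(x)$ moves monotonically from $v(x)$ to $1/2$ as $t$ runs over $(0,+\infty)$. Hence $\int_0^\infty|p_t(x)|\,dt\le1/2$ for all $x$.

\begin{lemma}\label{lem:integral}
For $\mu=1$, one has $g=v-W$, where $W(x):=\int_0^\infty\varphi(t)p_t(x)\,dt$.
\end{lemma}

\begin{proof}
Let $\varphi_+:=\varphi\,\mathbf 1_{[0,\infty)}$. From the list of values of $\varphi$, we read that
\[
\varphi_+(t)-\varphi_+(t-1)+\varphi_+(t-2)=\mathbf 1_{[1,2)}(t).
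\]
The function $W$ is bounded, and Fubini's theorem gives
\[
W-\omega_1\ast W=\int_0^\infty\varphi(t)\,(p_t-p_{t+1}+p_{t+2})\,dt=\int_1^2p_t\,dt=-\omega_1\ast v .
\]
Thus $v-W$ is a bounded function satisfying \eqref{eq:g} at every point, so it equals $g$.
\end{proof}

\begin{lemma}\label{lem:series}
Let $\chi(n):=\pm1$ if $n\equiv\pm1\pmod 6$, and $\chi(n):=0$ otherwise. For $\mu=1$ and $x>0$,
\begin{equation}\label{eq:series}
g(x)=\frac{\sqrt3}\pi\sum_{n\ge1}\frac{\chi(n)}n\,e^{-\sqrt n\,\alpha x}
\cos\Big(\sqrt n\,\alpha x+\chi(n)\frac\pi3\Big).
\end{equation}
\end{lemma}

\begin{proof}
Away from its jumps, $s\mapsto\varphi(2+s)$ is even. Its mean is zero, and its cosine coefficients are
\[
\frac23\Big(\int_0^1-\int_2^3\Big)\cos\frac{n\pi s}3\,ds
=\frac2{n\pi}\Big(\sin\frac{n\pi}3+\sin\frac{2n\pi}3\Big)=\frac{2\sqrt3}\pi\,\frac{\chi(n)}n .
\]
The Fourier partial sums of a periodic step function are uniformly bounded and converge to it away from the jumps \cite[Chapters~II--III]{zygmund}. Putting $s=t-2$, we get in this sense
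\begin{equation}\label{eq:fourier}
-\varphi(t)=\frac{2\sqrt3}\pi\sum_{n\ge1}\frac{\chi(n)}n\cos\Big(\frac{n\pi t}3+\chi(n)\frac\pi3\Big).
\end{equation}
Next, we recall the Laplace transform \cite[29.3.82]{AS}
\[
\int_0^\infty e^{-zt}\,\frac{c}{2\sqrt{\pi t^3}}\,e^{-c^2/(4t)}\,dt=e^{-c\sqrt z},
\qquad c>0,\quad\operatorname{Re}z>0,
\]
with the principal square root. It extends to $\operatorname{Re}z=0$ by dominated convergence. For $c=2\pi x$ and $z=-in\pi/3$, it becomes
\[
\int_0^\infty e^{in\pi t/3}p_t(x)\,dt=\frac12\,e^{-(1-i)\sqrt n\,\alpha x}.
\]
By dominated convergence again, we may integrate \eqref{eq:fourier} term by term against $p_t(x)\,dt$. Lemma~\ref{lem:integral} then gives \eqref{eq:series}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:zeroes}]
For $s>0$, we use \eqref{eq:series} to write
\[
F(s):=\frac\pi{\sqrt3}\,e^sg(s/\alpha)=\cos\Big(s+\frac\pi3\Big)+r(s),
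\]
where $r$ collects the terms with $n\ge5$. Set $m_n(s):=n^{-1/2}e^{-(\sqrt n-1)s}$. In absolute value, the $n$-th term of $r$ is at most $m_n/2$, and its derivative is at most $2m_n$. Since
\[
\sum_{n\ge5}m_n(s)\le\int_4^\infty e^{-(\sqrt u-1)s}\frac{du}{\sqrt u}=\frac{2e^{-s}}s,
\]
both series converge locally uniformly, and
\begin{equation}\label{eq:remainder}
|r(s)|\le e^{-s}/s,\qquad |r'(s)|\le4e^{-s}/s .
\end{equation}
The first inequality is \eqref{eq:asymptotics}.

For $s\ge\alpha\tau_1=2\pi/3>2$, both bounds in \eqref{eq:remainder} are less than $1/2$. Hence $F(\alpha\tau_k)$ is non-zero with sign $(-1)^k$, and $F$ vanishes somewhere in $(\alpha\tau_k,\alpha\tau_{k+1})$. Write any zero in this interval as
\[
s=\alpha\theta_{k+1}+\delta=k\pi+\frac\pi6+\delta,\qquad|\delta|<\frac\pi2 .
\]
Then $|\sin\delta|=|r(s)|<1/2$, so that $|\delta|<\pi/6$ and $(-1)^{k+1}F'(s)\ge\cos\delta-1/2>0$. All zeroes in the interval are therefore simple, and $F'$ has the same sign at each of them. As $F'$ has opposite signs at consecutive simple zeroes, there is only one. Since $s>k\pi$, it satisfies
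\[
|\delta|\le\frac\pi2|\sin\delta|=\frac\pi2|r(s)|\le\frac{e^{-k\pi}}{2k},
\]
which is \eqref{eq:location}.

It remains to consider $0<x\le\tau_1$, for which $\pi^2x^2\le2\pi/3$. For $t\ge1$, concavity gives $\log(1+3/t)\ge(\log4)/t$. By \eqref{eq:p},
\[
\log\frac{p_t(x)}{p_{t+3}(x)}=\frac32\log\Big(1+\frac3t\Big)-\frac{3\pi^2x^2}{t(t+3)}
\ge\frac{3\log2-\pi/2}t>0 .
\]
Lemma~\ref{lem:integral} then yields
\[
g(x)=-\sum_{j\ge0}\int_{6j+1}^{6j+3}\big(p_t(x)-p_{t+3}(x)\big)\,dt<0 .\qedhere
\]
\end{proof}

\section{Discussion}\label{s:discussion}

In the linear model with the kernel \eqref{eq:kernel} and $0<\mu<2$, the oscillation behind the MacKay effect can be read from the equation without solving it. The decisive term $\mu^2G_4\ast g$ in \eqref{eq:positive} is the inhibitory interaction applied twice, and it prevails because inhibition reaches farther than excitation. This agrees with the role given to inhibition in \cite{nicks,TPC}.

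Both of our arguments use the ratio two between the variances, and the second also uses $\mu=1$, which makes the recurrence periodic. For expansions with other differences of Gaussians, we refer to the residue method of \cite{BP}. We have not addressed the controllability results of \cite{TPC}, which are independent of the theorem considered here, nor its perturbative extension to nonlinear response functions.

\appendix
\section{Complement results}

Nothing in this appendix is needed for the proofs above. Throughout, $\mu=1$.

\subsection{Comparison of the bounds on the zeroes}

Since $\alpha>4$, $e^\pi>20$, $\pi^3<32$ and $y\le\arcsin y$ on $[0,1]$, we have for all $k\ge1$
\[
\frac{e^{-k\pi}}{2\alpha k}<\frac1{160k}<\frac{\sqrt{30}}{5\pi^3(3k-1)}
\le\frac{\sqrt6}{2\pi^2}\arcsin\Big(\frac{2\sqrt5}{5\pi(3k-1)}\Big).
\]
The last expression is the bound on $|\rho_k-\theta_{k+1}|$ in \cite[Proposition~5.12]{TPC}, which therefore follows from \eqref{eq:location}.

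\subsection{Expansion of the resolvent kernel}

Let $K$ be the even Schwartz function with $\widehat K=\widehat{\omega_1}/(1-\widehat{\omega_1})$. Then $K=\omega_1+\omega_1\ast K$, so $v+K\ast v$ solves \eqref{eq:g}, and $K=-g'$ on $(0,+\infty)$. Differentiating \eqref{eq:series} gives, for $x\neq0$,
\[
K(x)=2\sqrt\pi\sum_{n\ge1}\frac{\chi(n)}{\sqrt n}\,e^{-\sqrt n\,\alpha|x|}
\cos\Big(\sqrt n\,\alpha|x|+\chi(n)\frac\pi3-\frac\pi4\Big).
\]
This is the expansion obtained by residues in \cite[Theorem~B.1]{TPC}. In the integrated series displayed in the proof of \cite[Proposition~5.12]{TPC}, the terms with $n\equiv-1\pmod6$ carry the phase $\pi/3$ instead of $-\pi/3$. This sign has no effect on the estimates made there.

\end{document}
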